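# The Sample Complexity of the Generalized Bisimulation Metric: Sublinear in the Number of States, but Barely

Claude

*Autonomous unpublished manuscript*

## Abstract

The generalized bisimulation metric (GBSM) compares states of two Markov decision processes (MDPs). For MDPs with $S$ states, Tao, Xu and You estimate it to accuracy $\epsilon$ from order $S^2/\rho^2$ samples per state-action pair, where $\rho=\epsilon(1-\gamma)^2/\gamma$. We show that, for small $\rho$, the minimax sample complexity is $S/\rho^2$ up to a power of $\ln\ln S$. Thus the fourth power of the horizon is necessary, and the factor $\ln S$ that can be saved when estimating total variation cannot be saved here. We also show that $o(S)$ samples suffice for every fixed $\gamma$ and $\epsilon$, which is too few to learn the transition probabilities. Both results follow from new bounds for estimating a transport cost under an arbitrary cost matrix.

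## 1 Introduction

The bisimulation metric (BSM) of Ferns et al. [3] measures how differently two states of an MDP behave. Tao, Xu and You [1] studied its generalization to pairs of MDPs, proved its metric properties, and applied them to policy transfer, state aggregation and estimation.

When transition probabilities are unknown, the metric must be estimated from samples. Ferns et al. [4] gave asymptotic guarantees. The closed-form guarantee of [1, Theorem 4.6], for rewards in $[0,1]$ and failure probability $\alpha$, asks for
$$K\ge \frac{S^2\ln(2/\alpha)}{2\rho^2},\qquad \rho:=\frac{\epsilon(1-\gamma)^2}{\gamma},$$
samples per state-action pair. The extended version [2] has the same count. For Markov chains observed through sample streams, Calo et al. [5] obtained a total count that is cubic in $S$.

The standard $\ell_1$ deviation inequality [6] lowers $S^2$ to $S$, which is the cost of learning a transition distribution. However, a distance can be cheaper to estimate than the distributions themselves. For total variation, order $S/\ln S$ samples are necessary and sufficient at fixed accuracy [7, 8]. Wasserstein distances have been studied on Euclidean spaces and trees [9, 10, 11], and the Euclidean lower bounds of [9, 10] leave a logarithmic gap of the same kind. The cost matrix inside GBSM has no such geometry. For an arbitrary cost matrix at fixed accuracy, the best earlier bounds known to us are the $\Omega(S/\ln S)$ and $O(S)$ just described. Two questions remain.

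*Q1. Can GBSM be estimated from fewer samples than are needed to learn the transitions?*

*Q2. How much can be saved, in the number of states and in the horizon?*

Let $K^*(S,\gamma,\epsilon)$ be the minimax number of samples per state-action pair for MDPs with at most $S$ states and at most $S$ actions (Definition 4.1).

**Main Theorem.** *There are absolute constants $c_0,S_0>0$ such that the following hold.*

1. *$K^*\le\lceil 5S/\rho^2\rceil$.*
2. *For fixed $\gamma$ and $\epsilon$, $K^*=o(S)$ as $S\to\infty$.*
3. *If $S\ge S_0$ and $0<\epsilon\le 10^{-6}\gamma/(1-\gamma)$, then $K^*\ge\underline K(S,\rho)$, where*
$$\underline K(S,\rho)=\begin{cases}\dfrac{S}{\rho^2(\ln\ln S)^{102}}&\text{if }\rho\le(\ln\ln S)^{-51},\\[3mm] \dfrac{c_0\,S}{(\ln S)^{2\rho^{1/51}}}&\text{otherwise.}\end{cases}\tag{1}$$

Part 1 is routine, and parts 2 and 3 are the contribution. Part 2 answers Q1 affirmatively. Part 3 answers Q2: the dependence on $\epsilon$ and $\gamma$ in part 1 is optimal, and for no $a>0$ can a factor $(\ln S)^a$ be saved at every fixed accuracy. In particular, GBSM requires $(1-\gamma)^{-4}$, whereas optimal values require only $(1-\gamma)^{-3}$ [12]. The range of $\epsilon$ in part 3 is best possible up to its constant, since accuracy $\gamma/(1-\gamma)$ needs no samples.

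## 2 Background

**Generalized bisimulation metric.** Let $\mathcal M_i=\langle\mathcal S_i,\mathcal A,\mathbb P_i,R_i,\gamma\rangle$, $i=1,2$, be finite MDPs with rewards in $[0,1]$ and $0<\gamma<1$. Put $H=1/(1-\gamma)$. The GBSM $d^{1\text{-}2}$ is the fixed point of
$$(\mathcal Td)(s,s')=\max_a\big\{|R_1(s,a)-R_2(s',a)|+\gamma W_1(\mathbb P_1(\cdot|s,a),\mathbb P_2(\cdot|s',a);d)\big\},\tag{2}$$
where $W_1(P,Q;c)$ is the least expected cost of a coupling of $P$ and $Q$. The operator $\mathcal T$ is a $\gamma$-contraction in the supremum norm, and $0\le d^{1\text{-}2}\le H$.

**Wasserstein distance.** By duality,
$$W_1(P,Q;c)=\max\{\langle P,f\rangle-\langle Q,h\rangle: f_i-h_j\le c_{ij}\}.\tag{3}$$
If $0\le c\le B$, we may take $0\le f,h\le B$. To see this, replace $h_j$ by $\max_i(f_i-c_{ij})$, shift both potentials so that $\min h=0$, and replace $f_i$ by $\min_j(h_j+c_{ij})$. Consequently,
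$$|W_1(P,Q;c)-W_1(P',Q';c)|\le B\,(\mathrm{TV}(P,P')+\mathrm{TV}(Q,Q')).\tag{4}$$
If $c$ takes values in $\{0,1/\ell,\dots,1\}$, then $f$ and $h$ may be taken in this set too. Indeed, the rounding $t\mapsto\lfloor\ell t+u\rfloor/\ell$, with one common uniform $u\in[0,1)$, preserves feasibility and expectations.

**Preorders.** Let $V$ be a finite preordered set. A subset $U$ is an *upper set* if $u\in U$ and $u\preceq v$ imply $v\in U$. For $\theta\in\mathbb R^V$, write $\theta(U)=\sum_{v\in U}\theta_v$ and
$$F_V(\theta)=\max_{U\text{ upper}}\theta(U).$$
This function is positively homogeneous and 1-Lipschitz in $\ell_1$, and $0\le F_V(\theta)\le\sum_v\theta_v^+$. For the cost $c_V(u,v)=\mathbf 1[u\not\preceq v]$, taking $0/1$ potentials in (3) gives Strassen's formula [13]:
$$W_1(P,Q;c_V)=F_V(P-Q).\tag{5}$$

## 3 Estimating Transport Costs from Samples

We first study a single transport problem with a known cost.

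**Theorem 3.1 (Sublinear estimation of transport costs).** *For all $\zeta,\delta\in(0,1)$ there is $\beta>0$ such that the following holds for all sufficiently large $S$. For every cost $c\in[0,1]^{S\times S}$ there is an estimator that uses at most $\delta S$ samples from each of two unknown distributions $P,Q$ and returns $W_1(P,Q;c)$ within $\zeta$ with probability at least $1-e^{-\beta S}$.*

*Proof Sketch.* The dual (3) is a maximum-weight independent set problem in a known bipartite graph. On a subgraph of bounded degree, its value can be estimated with exponentially small failure probability. A family of such subgraphs, small enough for a union bound, nearly covers every independent set. Appendix A gives the full proof. ∎

For the lower bound we use two priors with matching moments. In the constructions for total variation, matching more moments costs a vanishing factor in the separation. With a preorder, any number of moments can be matched at a constant cost. Posets containing many large matchings were used for testing lower bounds by Fischer et al. [14]. Kapralov et al. [15] constructed graphs with equal subgraph statistics and different matching numbers, in a model where the graph itself is unknown.

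**Lemma 3.2 (Moment matching with constant separation).** *For every integer $k\ge1$ there are a poset $X$ with $\ln|X|=O(k^8)$ and distributions $\nu_0,\nu_1$ on $[-1,1]^X$ whose mixed moments agree up to total degree $k$, such that*
$$\mathbb E_{\nu_1}F_X-\mathbb E_{\nu_0}F_X\ge|X|/25.$$

*Proof.* Put $q=100k^4$, $m=400q^2$ and $X=\{\pm1\}^m\times\{0,1\}$. The strict relations are $(x,0)\prec(y,1)$ whenever $x$ and $y$ differ in at most $2q$ coordinates. For $\omega\in(\mathbb R/2\pi\mathbb Z)^m$, define
$$\phi(x)=\sin\langle\omega,x\rangle,\qquad z(x,0)=\frac{\phi(x)+1}2,\qquad z(x,1)=\frac{\phi(x)-1}2.$$
Then $0\le F_X(z)\le2^m$. We draw the coordinates of $\omega$ independently from one of two laws.

*Sparse frequencies.* Let $\pi_0$ give probability $q/(2m)$ to each of $\pm q^{-1/2}$ and the rest to $0$. By Chebyshev's inequality, $\omega$ has at most $2q$ nonzero coordinates with probability at least $0.99$. In that case let $x'$ be $x$ with those coordinates flipped. The map $x\mapsto x'$ is a bijection, $(x,0)\prec(x',1)$, and $z(x,0)+z(x',1)=0$. Since $z(\cdot,1)\le0$, no upper set has positive weight. Hence $\mathbb EF_X(z)\le0.01\cdot2^m$.

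*Dense frequencies.* Let $\pi_1$ be uniform on $\{\pm m^{-1/2}\}$. Now $(x,0)\prec(y,1)$ implies $|\phi(x)-\phi(y)|\le4q/\sqrt m=1/5$. Therefore
$$U_t=\{(x,0):\phi(x)\ge t\}\cup\{(x,1):\phi(x)\ge t-1/5\}$$
is an upper set, and
$$z(U_t)\ge\sum_x\phi(x)\mathbf 1[\phi(x)\ge t]-\#\{x:t-1/5\le\phi(x)<t\}.$$
We have $\sum_x\phi(x)=0$ and
$$2^{-m}\sum_x\phi(x)^2=\frac{1-\cos^m(2/\sqrt m)}2\ge\frac{1-e^{-2}}2.$$
Averaging over uniform $t\in[-1,1]$ gives $F_X(z)\ge\frac12\sum_x\phi(x)^2-2^m/10\ge0.11\cdot2^m$.

*Exact matching.* The first three moments of $\pi_0$ and $\pi_1$ agree, and their fourth moments are at most $1/(mq)$. We use this as in Lindeberg's replacement argument. A real trigonometric polynomial $p$ of degree at most $k$ satisfies Bernstein's inequality $\|p^{(4)}\|_\infty\le k^4\|p\|_\infty$. Taylor's theorem then gives
$$\Big|\int p\,d(\pi_1-\pi_0)\Big|\le\frac{k^4}{12mq}\|p\|_\infty=\frac{\|p\|_\infty}{1200m}.$$
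By Hahn–Banach, some signed measure $\sigma$ on the circle, of norm at most $1/(1200m)$, agrees with $\pi_1-\pi_0$ on all these polynomials. Its positive and negative parts have the same mass $a\le1/(2400m)$. Thus
$$\pi_0'=\frac{\pi_0+\sigma^+}{1+a},\qquad\pi_1'=\frac{\pi_1+\sigma^-}{1+a}$$
are probability measures with equal trigonometric moments up to degree $k$.

Let $\nu_b$ be the law of $z$ when $\omega\sim(\pi_b')^{\otimes m}$. A monomial of degree at most $k$ in $z$ is a trigonometric polynomial of degree at most $k$ in each $\omega_j$, so its two expectations agree. The correction moves each product law by at most $1/2400$ in total variation. The separation is therefore at least $(0.11-0.01-1/1200)2^m\ge|X|/25$. ∎

We next substitute priors into one another. This is a statistical counterpart of block composition for bounded indistinguishability and polynomial degree [16, 17].

**Definition 3.3 (Gadget).** Let $M\ge1$. An *$M$-gadget* is a preordered set $V$ with two distributions $\mu_0,\mu_1$ on $[-1,M]^V$ such that $\mathbb E_0\theta=\mathbb E_1\theta$, $\mathbb E_b\theta_v^+\le1$ for all $b,v$, and the *gap*
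$$g=(\mathbb E_1F_V-\mathbb E_0F_V)/|V|$$
is positive. Given $\lambda\ge0$ and $\eta\in(0,1]$, draw $\theta\sim\mu_b$ and then independent counts $Y_v\sim\mathrm{Poi}(\lambda(1+\eta\theta_v))$. The *leak* at $(\lambda,\eta)$ is the total variation distance between the laws of $Y$ for $b=0$ and $b=1$.

**Lemma 3.4 (Composition).** *Take an $M$-gadget $V$ with gap $g$, an integer $r\ge(100M/g)^2$, and $k,X$ as in Lemma 3.2. There is an $M$-gadget $V'$ with gap $g'$ such that*
$$|V'|=2r|X||V|,\qquad g'\ge g/200,\qquad\mathbb E_bF_{V'}\le51g'|V'|\quad(b=0,1).$$
*At every $(\lambda,\eta)$, the leaks $\kappa$ of $V$ and $\kappa'$ of $V'$ satisfy $\kappa'\le(r|X|\kappa)^{k+1}$.*

*Proof.* For each $x\in X$, take copies $V_{x,1},\dots,V_{x,r}$ of $V$ and a set $B_x$ of $r|V|$ new elements. Keep the preorder within each copy. Put all of $V_{x,i}$ below all of $B_x$, and all of $B_x$ below all of $B_y$ whenever $x\preceq y$, including $x=y$. Let $V'$ carry the generated preorder.

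To sample prior $b$, first draw $z\sim\nu_b$. Then draw independent bits $\xi_{x,i}$ with means $(1+z_x)/2$, and independent weights $\theta^{x,i}\sim\mu_{\xi_{x,i}}$ on the copies. Give every element of $B_x$ the weight $-\bar F/|V|\in[-1,0]$, where $\bar F=(\mathbb E_0F_V+\mathbb E_1F_V)/2$. The range and mean conditions are inherited.

An upper set of $V'$ is obtained by choosing an upper set of $X$ and taking, for each chosen $x$, all of $B_x$ and any upper set in each $V_{x,i}$. Hence
$$F_{V'}=F_X(\Sigma),\qquad\Sigma_x=\sum_{i=1}^r\big(F_V(\theta^{x,i})-\bar F\big).$$
Put $\Lambda=rg|V|/2$. Given $z$, the variable $\Sigma_x$ has mean $\Lambda z_x$ and standard deviation at most $\sqrt rM|V|/2\le\Lambda/100$. By homogeneity and the Lipschitz property,
$$|\mathbb E_bF_{V'}-\Lambda\mathbb E_{\nu_b}F_X|\le\Lambda|X|/100.$$
It follows that $g'|V'|\ge\Lambda|X|/50=g|V'|/200$ and that $\mathbb E_bF_{V'}\le1.01\Lambda|X|\le51g'|V'|$.

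For the leak, write the two laws of the counts on $V$ as $(1-\kappa)O+\kappa O_b$, with a common distribution $O$. To generate the counts on $V'$, mark each copy independently with probability $\kappa$. Use $O$ on unmarked copies and $O_{\xi_{x,i}}$ on marked ones. The counts on $B_x$ do not depend on $b$.

The joint probabilities of any $k$ bits are polynomials of degree at most $k$ in $z$. So, given a marked set of size at most $k$, the counts have the same law under both priors. More than $k$ copies are marked with probability at most $(r|X|\kappa)^{k+1}$. ∎

**Theorem 3.5 (Lower bound for transport costs).** *Let $S\ge S_0$ and $0<\rho\le10^{-6}$. There are a preordered set $\Omega$ with a least element and $|\Omega|\le S-1$, a distribution $Q$ on $\Omega$, and numbers*
$$0\le w_0,\qquad w_1=w_0+40\rho\le3400\rho,$$
*with the following property. Any test that distinguishes $W_1(P,Q;c_\Omega)\le w_0$ from $W_1(P,Q;c_\Omega)\ge w_1$, with success probability at least $2/3$ for every such $P$, needs at least $\underline K(S,\rho)$ samples from $P$.*

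*Proof Sketch.* One application of Lemma 3.4 turns a leak $e^{-L}$ into $e^{-L^{10/9}}$ and loses only a constant factor in the gap. After $O(\ln\ln\ln S)$ applications the leak is at most $S^{-2}$, while the gap is still $(\ln\ln S)^{-O(1)}$. Independent copies of the resulting gadget define the priors on $P$. Appendix B gives the full proof. ∎

## 4 Applications to Sampling-based Estimation of GBSM

**Definition 4.1 (Minimax sample complexity).** An estimator knows the state and action sets, the rewards and $\gamma$. It receives $K$ independent next states for every state-action pair of each MDP, and it may be randomized. Let $K^*(S,\gamma,\epsilon)$ be the least $K$ for which some estimator achieves $\|\hat d-d^{1\text{-}2}\|_\infty\le\epsilon$ with probability at least $2/3$ whenever $|\mathcal S_1|,|\mathcal S_2|,|\mathcal A|\le S$.

### 4.1 Upper Bounds

**Theorem 4.2 (Plug-in bound).** *If $|\mathcal S_1|,|\mathcal S_2|\le S$ and*
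$$K\ge2\rho^{-2}\big(S\ln2+\ln(2S|\mathcal A|/\alpha)\big),$$
*then the GBSM of the empirical MDPs is $\epsilon$-accurate with probability at least $1-\alpha$. In particular, $K^*\le\lceil5S/\rho^2\rceil$.*

*Proof.* Apply Hoeffding's inequality to each set of next states, as in [6]. All empirical transition distributions are then within $\rho/2$ of the true ones in total variation, except with probability $2S|\mathcal A|2^Se^{-K\rho^2/2}\le\alpha$. Let $\hat{\mathcal T}$ be the empirical operator and $\hat d$ its fixed point. Contraction and (4) give
$$\|\hat d-d^{1\text{-}2}\|_\infty\le H\|\hat{\mathcal T}d^{1\text{-}2}-\mathcal Td^{1\text{-}2}\|_\infty\le\gamma H^2\rho=\epsilon.$$
The last claim follows from $2(S\ln2+\ln(6S^2))\le5S$. ∎

**Theorem 4.3 (Sublinear sample complexity).** *For fixed $\gamma$ and $\epsilon$, $K^*(S,\gamma,\epsilon)=o(S)$.*

*Proof.* We may assume $\rho<1$. Fix $\delta\in(0,1)$ and an integer $t\ge1$ with $\gamma^tH\le\epsilon/2$. Start from $\hat d_0=0$ and perform $t$ approximate iterations of (2), with fresh samples in each iteration. In iteration $i$, estimate every transport term by Theorem 3.1, using the cost $\hat d_{i-1}/H$, accuracy $\rho/2$, and at most $\delta S/t$ samples per distribution. Rescale the estimates and clip them to $[0,H]$, so that $0\le\hat d_i\le H$.

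Within an iteration, the same samples serve all triples $(s,s',a)$, and they are independent of the cost. By a union bound, all estimates succeed except with probability $tS^3e^{-\beta S}\to0$. In that case $\|\hat d_i-\mathcal T\hat d_{i-1}\|_\infty\le\gamma H\rho/2$ for every $i$, so
$$\|\hat d_t-d^{1\text{-}2}\|_\infty\le\gamma^tH+\gamma H^2\rho/2\le\epsilon.$$
At most $\delta S$ samples per pair were used, and $\delta$ was arbitrary. ∎

### 4.2 Lower Bound

A pair of MDPs can magnify a transport cost by a factor of order $\gamma H^2$.

**Lemma 4.4 (Embedding).** *Let $\Omega$ be a preordered set with a least element, and let $w=W_1(P,Q;c_\Omega)$. There are two MDPs with $|\Omega|+1$ states and actions, and a state $o$, such that*
$$d^{1\text{-}2}(o,o)=\frac H2+\chi(w),\qquad\chi(w)=\frac{\gamma Hw}{2(1-\gamma^2+\gamma^2w)}.$$
*One transition distribution equals $P$, and nothing else depends on $P$.*

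*Proof.* Both MDPs have states $\Omega\cup\{o\}$ and actions $\Omega\cup\{*\}$. Actions in $\Omega$ leave every state fixed. Action $*$ sends each state of $\Omega$ to $o$. From $o$, it draws the next state from $P$ in $\mathcal M_1$ and from $Q$ in $\mathcal M_2$. The rewards are
$$R_2(s,a)=\tfrac12\mathbf 1[s,a\in\Omega\text{ and }a\preceq s],\qquad R_1=R_2+\tfrac12.$$
For $u,v\in\Omega$ we have $\max_{a\in\Omega}|R_1(u,a)-R_2(v,a)|=(1+c_\Omega(u,v))/2$. The maximum is attained at $a=u$.

Equation (2) restricts to a contraction on the pairs $\{(o,o)\}\cup\Omega^2$. For $e=d^{1\text{-}2}-H/2$, it reads
$$e(u,v)=\max\{\gamma e(o,o),\ \tfrac12c_\Omega(u,v)+\gamma e(u,v)\},$$
$$e(o,o)=\max\{\gamma e(o,o),\ \gamma W_1(P,Q;e)\}.$$
Since $0\le\chi(w)\le\gamma H/2$, substitution shows that the unique solution is
$$e(o,o)=\chi(w),\qquad e(u,v)=\gamma\chi(w)+\big(H/2-\gamma\chi(w)\big)c_\Omega(u,v).\qquad∎$$

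**Theorem 4.5 (Minimax lower bound).** *If $S\ge S_0$ and $0<\epsilon\le10^{-6}\gamma H$, then $K^*\ge\underline K(S,\rho)$. This holds even when all transition distributions but one are known and only one entry of the metric is requested.*

*Proof.* The hypothesis says that $\rho\le10^{-6}(1-\gamma)$. Apply Lemma 4.4 to the instance of Theorem 3.5, for which $w_1\le1-\gamma$. The function $\chi$ is increasing, and for $0\le w\le1-\gamma$,
$$\chi'(w)=\frac{\gamma H(1-\gamma^2)}{2(1-\gamma^2+\gamma^2w)^2}\ge\frac{\gamma H}{8(1-\gamma^2)}\ge\frac{\gamma H^2}{16}.$$
Hence $\chi(w_1)-\chi(w_0)\ge40\rho\gamma H^2/16>2\epsilon$. Thresholding an $\epsilon$-accurate estimate of $d^{1\text{-}2}(o,o)$ therefore gives a test as in Theorem 3.5. This test uses $K$ samples from $P$, since it can simulate all the others. ∎

Theorems 4.2, 4.3 and 4.5 together prove the Main Theorem.

## 5 Extensions to BSM Variants

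The bounds carry over, up to constants, to the standard BSM of one MDP. For the upper bounds, take $\mathcal M_1=\mathcal M_2$ and split the samples in two. For the lower bound, take the disjoint union of the MDPs in Lemma 4.4. Its BSM, restricted to $\mathcal S_1\times\mathcal S_2$, solves (2).

Lax GBSM [1, 2] replaces the maximum in (2) by a Hausdorff distance between action sets. This operation is 1-Lipschitz in the supremum norm, so both upper bounds hold for it, with a union bound over $S^4$ tuples in Theorem 4.3. We do not claim the lower bound for lax GBSM.

Theorem 3.5 also applies to ordinary metric costs. Place $P$ and $Q$ on two disjoint copies of $\Omega$. Use distance $(1+c_\Omega)/2$ between the copies and distance $1$ between distinct points of the same copy. This is a metric, and the transport cost becomes $(1+w)/2$. Hence, at every sufficiently small fixed accuracy, the Wasserstein distance on a general finite metric space needs asymptotically more samples than total variation.

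## 6 Conclusion

**Scope and limitations.** A factor $(\ln\ln S)^{O(1)}$ remains between the bounds for small $\rho$. We have not optimized the exponent, and $S_0$ is very large. The hard instances have about $S$ actions, so the case of a bounded action set is not settled. The sublinear estimator is for fixed $\gamma$ and $\epsilon$. We give no explicit rate for it and do not claim that it is computationally efficient.

**Discussion.** At high accuracy, the plug-in estimator of [1] is optimal up to a power of $\ln\ln S$, with sample complexity of order $\gamma^2S/(\epsilon^2(1-\gamma)^4)$. At fixed accuracy, a sublinear number of samples suffices, but any power of $\ln S$ saved must have an exponent that vanishes with $\rho$. The exact size of the saving is open.

## References

[1] Z. Tao, W. Xu, X. You. A generalized bisimulation metric of state similarity between Markov decision processes: From theoretical propositions to applications. NeurIPS, 2025. arXiv:2509.18714.

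[2] Z. Tao, W. Xu, X. You. A theoretical analysis of state similarity between Markov decision processes. arXiv:2512.17265.

[3] N. Ferns, P. Panangaden, D. Precup. Metrics for finite Markov decision processes. UAI, 2004.

[4] N. Ferns, P. Panangaden, D. Precup. Bisimulation metrics for continuous Markov decision processes. *SIAM J. Comput.*, 2011.

[5] S. Calo, A. Jonsson, G. Neu, L. Schwartz, J. Segovia-Aguas. Distances for Markov chains from sample streams. arXiv:2505.18005.

[6] T. Weissman, E. Ordentlich, G. Seroussi, S. Verdú, M. Weinberger. Inequalities for the $L_1$ deviation of the empirical distribution. HP Labs report, 2003.

[7] G. Valiant, P. Valiant. The power of linear estimators. FOCS, 2011.

[8] J. Jiao, Y. Han, T. Weissman. Minimax estimation of the $L_1$ distance. *IEEE Trans. Inf. Theory*, 2018.

[9] J. Niles-Weed, P. Rigollet. Estimation of Wasserstein distances in the spiked transport model. *Bernoulli*, 2022.

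[10] K. Kato, B. Wang. Minimax rates for estimating optimal transport distances with vanishing separation. arXiv:2611.37713.

[11] K. Do Ba, H. L. Nguyen, H. N. Nguyen, R. Rubinfeld. Sublinear time algorithms for earth mover's distance. *Theory Comput. Syst.*, 2011.

[12] M. G. Azar, R. Munos, H. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 2013.

[13] V. Strassen. The existence of probability measures with given marginals. *Ann. Math. Statist.*, 1965.

[14] E. Fischer, E. Lehman, I. Newman, S. Raskhodnikova, R. Rubinfeld, A. Samorodnitsky. Monotonicity testing over general poset domains. STOC, 2002.

[15] M. Kapralov, S. Mitrović, A. Norouzi-Fard, J. Tardos. Space efficient approximation to maximum matching size from uniform edge samples. SODA, 2020.

[16] A. Bogdanov, Y. Ishai, E. Viola, C. Williamson. Bounded indistinguishability and the complexity of recovering secrets. CRYPTO, 2016.

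[17] A. Sherstov. The intersection of two halfspaces has high threshold degree. *SIAM J. Comput.*, 2013.

[18] H. N. Nguyen, K. Onak. Constant-time approximation algorithms via local improvements. FOCS, 2008.

[19] A. Beck, M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM J. Imaging Sci.*, 2009.

[20] D. Kleitman, K. Winston. On the number of graphs without 4-cycles. *Discrete Math.*, 1982.

[21] N. Alon, E. Fischer, M. Krivelevich, M. Szegedy. Efficient testing of large graphs. *Combinatorica*, 2000.

[22] I. Diakonikolas, D. Kane. A new approach for testing properties of discrete distributions. FOCS, 2016.

[23] Y. Wu, P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.*, 2019.

## A Proof of Theorem 3.1

Write $\mathrm{ind}(G,x)$ for the maximum weight of an independent set of $G$ under vertex weights $x\ge0$.

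### A.1 Graphs of Bounded Degree

Matching and covering problems are known to have local approximations on graphs of bounded degree; see, for example, [18]. We need a version for weights that are observed only through Poisson counts.

**Lemma A.1.** *Fix $M\ge1$ and $\tau>0$. For every integer $D\ge1$ there is $\beta_D>0$ with the following property. Let $G$ be bipartite, with at most $N$ vertices and all degrees at most $D$. There is a statistic $E_G$ of independent counts $Y_v\sim\mathrm{Poi}(x_v)$ such that, for all $x\ge0$ and $\bar x_v=\min(x_v,M)$,*
$$\Pr\big(|E_G-\mathrm{ind}(G,\bar x)|>\tau N\big)\le2e^{-\beta_DN}.$$

*Proof.* Since $G$ is bipartite, $\mathrm{ind}(G,\bar x)$ is the maximum of $\langle\bar x,y\rangle$ over $y\in[0,1]^{V(G)}$ with $y_u+y_v\le1$ on edges. Put $b=DM^2/\tau$ and $t_{uv}=(y_u+y_v-1)^+$, and define on the cube
$$\mathcal J(y)=\langle\bar x,y\rangle-b\sum_{uv\in E(G)}t_{uv}^2.$$
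Lowering endpoints of violated edges makes any $y$ feasible at a loss of at most $M\sum t_{uv}$ in $\langle\bar x,y\rangle$. Since $Mt\le bt^2+M^2/(4b)$,
$$\mathrm{ind}(G,\bar x)\le\max\mathcal J\le\mathrm{ind}(G,\bar x)+\tau N/8.$$

The function $\mathcal J$ is concave, and its gradient is $4bD$-Lipschitz. Projected gradient ascent from $y^0=0$ with step $1/(4bD)$ therefore satisfies $\mathcal J(y^r)\ge\max\mathcal J-2bDN/r$ [19, Theorem 3.1]. With $r=\lceil8bD/\tau\rceil$, the value $\mathcal J(y^r)$ is within $\tau N/4$ of $\mathrm{ind}(G,\bar x)$.

Share each edge term equally between its endpoints, so that $\mathcal J(y^r)=\sum_v\Phi_v$. Each $\Phi_v$ is a continuous function of the weights $x_u\in[0,\infty]$ in the ball of radius $r+1$ around $v$. This function is determined by the rooted ball, which has finitely many possible isomorphism types.

The functions $x\mapsto\mathbb E\psi(\mathrm{Poi}(x))$, with $\psi$ eventually constant, are dense in $C[0,\infty]$. Indeed, suppose a finite signed measure annihilates them. Its restriction to $[0,\infty)$ annihilates every $x^je^{-x}$, so its Laplace transform has all derivatives zero at $1$. That restriction is therefore zero, and the constant function rules out an atom at $\infty$.

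By Stone–Weierstrass and independence, there is consequently a bounded function $\Psi_v$ of the counts in the ball with $|\mathbb E\Psi_v-\Phi_v|\le\tau/4$ for all $x$. Choose one such function for each isomorphism type, and put $E_G=\sum_v\Psi_v$. Its bias is at most $\tau N/2$. Changing one count changes $E_G$ by at most a constant depending only on $D,M,\tau$. McDiarmid's inequality completes the proof. ∎

### A.2 Covering Independent Sets

The next lemma combines the Kleitman–Winston algorithm [20] with a choice among scales, as in the strong regularity lemma [21]. It lets the size of each family be controlled independently of its degree bound.

**Lemma A.2.** *Let $J\le D_1<\dots<D_{J+1}$ be positive integers. Every graph $G$ on $N$ vertices has families $\mathcal C_1,\dots,\mathcal C_J$ of vertex sets such that:*

- *$|\mathcal C_j|\le(eD_{j+1})^{N/D_{j+1}}$;*
- *every $C\in\mathcal C_j$ induces a graph with degrees at most $D_j$;*
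- *every independent set $I$ satisfies $|I\setminus C|\le2N/J$ for some $C\in\bigcup_j\mathcal C_j$.*

*Proof.* Given $I$, start from $A=V(G)$. Repeatedly select a vertex $v$ of maximum degree in $G[A]$, breaking ties by a fixed order. If $v\in I$, record $v$ and delete it and its neighbors from $A$. Otherwise delete only $v$.

Let $A_D$ be the first set reached whose induced degrees are at most $D$, and let $T_D$ be the set recorded by then. Then $I\subseteq T_D\cup A_D$ and $|T_D|\le N/D$. The run up to that time can be replayed from $T_D$. So, as $I$ varies, $A_D$ takes at most $\sum_{i\le N/D}\binom Ni\le(eD)^{N/D}$ values.

For each possible value of $A_{D_{j+1}}$, put into $\mathcal C_j$ one largest subset of it whose induced degrees are at most $D_j$.

For a fixed $I$, the sets $A_{D_1}\subseteq\dots\subseteq A_{D_{J+1}}$ are nested, so $|A_{D_{j+1}}\setminus A_{D_j}|\le N/J$ for some $j$. The subset $C$ chosen from $A_{D_{j+1}}$ is at least as large as $A_{D_j}$. Hence $|I\setminus C|\le N/D_{j+1}+N/J\le2N/J$. ∎

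### A.3 The Estimator

We obtain error $9\zeta$, which suffices after rescaling $\zeta$.

*Reduction to independent sets.* Put $\ell=\lceil1/\zeta\rceil$ and round $c$ down to multiples of $1/\ell$. This changes $W_1$ by at most $\zeta$. Form a bipartite graph $G_0$ with left vertices $(i,a)$ and right vertices $(j,b)$, where $1\le i,j\le S$ and $1\le a,b\le\ell$. Join them when $a+b>\ell(1+c_{ij})$. Give them the weights $P_i/(2\ell)$ and $Q_j/(2\ell)$, respectively. These weights form a distribution $p$, and one sample from $p$ costs one sample from $P$ or $Q$.

Feasible potentials in $\{0,1/\ell,\dots,1\}$ give the independent set
$$\{(i,a):a\le\ell f_i\}\cup\{(j,b):b\le\ell(1-h_j)\}.$$
Conversely, every independent set lies in one of this form: take the largest level used at each $i$ and $j$, or zero if none is used. By (3),
$$1+W_1(P,Q;c)=2\,\mathrm{ind}(G_0,p).\tag{6}$$

*Splitting heavy vertices.* We use the device of Diakonikolas and Kane [22]. Draw $n=\lfloor\delta S/4\rfloor$ samples from $p$, with counts $m_v$. Replace each $v$ by $1+m_v$ nonadjacent copies that inherit its adjacencies and share its weight equally. The maximum independent weight is unchanged. For large $S$, the new graph $G$ has $N=2\ell S+n\le\Gamma n$ vertices, where $\Gamma=1+16\ell/\delta$. Let $x$ be $n$ times its weight vector, and put $M=\zeta^{-2}$ and $\bar x=\min(x,M)$.

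Truncation affects only copies of vertices in $B=\{v:np_v>M(1+m_v)\}$. This set has empirical mass at most $1/M$. It lies in the fixed set $\{v:p_v>M/n\}$, which has at most $\zeta^2n$ elements. Apply Hoeffding's inequality to every subset of that fixed set. With probability at least $1-e^{-\zeta^2n}$ we obtain $p(B)\le\zeta^2+\zeta$, and hence
$$|\mathrm{ind}(G_0,p)-\mathrm{ind}(G,\bar x)/n|\le2\zeta.\tag{7}$$

*Estimation.* Condition on the first sample. Draw $\mathrm{Poi}(n)$ further samples and assign each to a uniformly random copy of its vertex. This gives independent counts $Y_v\sim\mathrm{Poi}(x_v)$. Abort if more than $3n$ samples are required, which has probability at most $e^{-n}$. The total used is at most $4n\le\delta S$.

Put $\tau=\zeta/\Gamma$ and $D_1=J=\lceil2M/\tau\rceil$. With $\beta_D$ from Lemma A.1, choose successively $D_{j+1}>D_j$ such that
$$\frac{\ln(eD_{j+1})}{D_{j+1}}\le\frac{\beta_{D_j}}2.$$
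These constants depend only on $\zeta$ and $\delta$. Take the families of Lemma A.2. By a union bound, every $E_{G[C]}$ is within $\tau N$ of $\mathrm{ind}(G[C],\bar x)$, except with probability at most $\sum_{j\le J}2e^{-\beta_{D_j}N/2}$. Lemma A.2 also gives
$$0\le\mathrm{ind}(G,\bar x)-\max_C\mathrm{ind}(G[C],\bar x)\le2MN/J\le\tau N.$$
Since $\tau N\le\zeta n$, equations (6) and (7) show that $\frac2n\max_CE_{G[C]}-1$ estimates the original transport cost within $9\zeta$. All failure probabilities are exponentially small in $S$. ∎

## B Proof of Theorem 3.5

### B.1 Two One-point Gadgets

On one point, $F_V(\theta)=\theta^+$.

**Seed A.** Let $\theta=0$ under $\mu_0$, and let $\theta$ be uniform on $\{\pm1\}$ under $\mu_1$. This is a 1-gadget with gap $1/2$. Its leak is at most $\eta\sqrt\lambda$, by convexity, Pinsker's inequality, and $\mathrm{KL}(\mathrm{Poi}(a)\|\mathrm{Poi}(b))\le(a-b)^2/b$.

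**Seed B.** This follows the support-size construction of Wu and Yang [23]. Let $j\ge1$ be an integer and $M=11j^2$. No polynomial $p$ of degree at most $j$ is within $1/8$ of $1/x$ on $[1,M]$. Otherwise $p(1)-p(2)\ge1/4$, whereas Markov's polynomial inequality gives $|p'|\le2j^2(9/8)/(M-1)\le9/40$.

By duality, there are probability measures $\sigma_0,\sigma_1$ on $[1,M]$ with equal moments up to degree $j$ and $\int x^{-1}d(\sigma_0-\sigma_1)\ge1/4$. Let $Z_b$ have law $x^{-1}\sigma_b(dx)$ on $[1,M]$, with the remaining mass at $0$. Then $\mathbb EZ_b=1$, and the moments of $Z_0$ and $Z_1$ agree up to degree $j$. Put $\theta=Z_b-1$. Since $\mathbb E_b\theta^+=\Pr(Z_b=0)$, this is an $M$-gadget with gap at least $1/4$.

The observed count can be generated as the sum of $\mathrm{Bin}(n,\eta Z_b/M)$, with $n\sim\mathrm{Poi}(\lambda M)$, and an independent $\mathrm{Poi}(\lambda(1-\eta))$ variable. Given any value $n\le j$, its law does not depend on $b$. The leak is thus at most $\Pr(n>j)\le(e\lambda M/j)^j$. This is at most $e^{-j}$ when $\lambda\le1/(100j)$.

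### B.2 Iterating the Composition

**Lemma B.1.** *There is an absolute constant $L_*\ge100$ with the following property. Let $L_0\ge L_*$, let $T\ge1$ be an integer, and put $L_t=L_0^{(10/9)^t}$. From a one-point $M$-gadget with gap at least $1/4$ and $M\le L_0^3$, one can construct an $M$-gadget $V$ with*
$$|V|\le\exp(L_T^{9/10}),\qquad g\ge200^{-T}/4,\qquad\mathbb E_bF_V\le51g|V|.$$
*Its leak is at most $e^{-L_T}$ at every $(\lambda,\eta)$ where the initial leak is at most $e^{-L_0}$.*

*Proof.* At step $t=0,\dots,T-1$, apply Lemma 3.4 with
$$k=\lceil2L_t^{1/9}\rceil,\qquad r=\lceil(400\cdot200^tM)^2\rceil.$$
This is allowed because the current gap is at least $200^{-t}/4$. Since $\ln L_t\ge\ln L_0+t/9$, we have $\ln r=O(\ln L_t)$. Also $\ln|X|=O(L_t^{8/9})$. For a large enough absolute $L_*$, it follows that $\ln(2r|X|)\le L_t/2$ and $L_{t+1}\ge2L_t$.

A leak of at most $e^{-L_t}$ therefore becomes at most $e^{-(k+1)L_t/2}\le e^{-L_{t+1}}$. The final size satisfies $\ln|V|\le\sum_{t<T}L_t/2\le L_{T-1}=L_T^{9/10}$. The other two claims come directly from Lemma 3.4. ∎

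### B.3 From Gadgets to Distributions

*Parameters.* Put $L=2\ln S$. Let $T$ be the largest integer such that
$$L_0:=L^{(9/10)^T}\ge L_*\qquad\text{and}\qquad800\rho\le200^{-T}.\tag{8}$$
For large $S$ we have $T\ge1$. Since $(10/9)^T\le\ln L$ and $200<(10/9)^{50.5}$, the first condition alone implies
$$200^T\le(\ln L)^{50.5}.\tag{9}$$
If $\rho\le(\ln\ln S)^{-51}$, use Seed A. Otherwise use Seed B with $j=\lceil L_0\rceil$. Lemma B.1 gives a gadget $V$ with $|V|=S^{o(1)}$ and gap $g\ge200\rho$. Set $\eta=200\rho/g\le1$. All $o(1)$ terms below are uniform in $\rho$.

*The instance.* Let $\widetilde V$ consist of $n=\lfloor(S-2)/|V|\rfloor$ mutually incomparable copies of $V$. For large $S$, its size $N=n|V|$ is at least $S/2$. Under prior $b$, draw $\theta\sim\mu_b^{\otimes n}$. Obtain $\Omega$ by adding an element $\bot$ strictly below all others. Define
$$I_v=1+\eta\theta_v\quad(v\in\widetilde V),\qquad I_\bot=2N-\eta\,\mathbb E\theta(\widetilde V).$$
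The number $I_\bot$ is the same under both priors and is at least $N$. The total intensity is
$$Z=3N+\eta\big(\theta(\widetilde V)-\mathbb E\theta(\widetilde V)\big)\ge N.$$
Put $P=I/Z$. Let $Q(v)=1/(3N)$ for $v\in\widetilde V$ and $Q(\bot)=2/3$.

*Separation.* Write $w=W_1(P,Q;c_\Omega)$ and $f_b=\mathbb E_bF_V/|V|$. For every set $U$ we have $|P(U)-I(U)/(3N)|\le|Z-3N|/(3N)$. The only upper set containing $\bot$ is $\Omega$, which has weight zero under $P-Q$. So (5) gives
$$\Big|w-\frac{\eta F_{\widetilde V}(\theta)}{3N}\Big|\le\frac{\eta\,|\theta(\widetilde V)-\mathbb E\theta(\widetilde V)|}{3N}.$$
Both $F_{\widetilde V}(\theta)$ and $\theta(\widetilde V)$ are sums of $n$ independent terms, each of variance at most $M^2|V|^2$. By Chebyshev's inequality, both are within $gN/10$ of their means except with probability $200M^2/(g^2n)$. This is $o(1)$, by (9), $M\le L^3$ and $n=S^{1-o(1)}$.

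Under prior $b$, we thus have $|w-\eta f_b/3|\le\eta g/15$ with probability $1-o(1)$. Set
$$w_0=\frac{\eta f_0}3+\frac{\eta g}{15},\qquad w_1=\frac{\eta f_1}3-\frac{\eta g}{15}.$$
Then $w_1-w_0=\eta g/5=40\rho$ and $w_1\le17\eta g=3400\rho$, as required.

*A test forces a large leak.* Suppose a test succeeds with $K$ samples. Put $\lambda=100K/N\le200K/S$ and observe independent counts $Y_v\sim\mathrm{Poi}(\lambda I_v)$ for $v\in\Omega$. Their total has mean at least $100K$, so it is at least $K$ with probability at least $0.98$. Given $\theta$ and the total, the observations in random order are independent samples from $P$.

Running the test on the first $K$ observations identifies the prior with error at most $1/3+0.02+o(1)\le0.4$ under each prior. Hence the two laws of $Y$ are at total variation distance at least $0.2$.

The count $Y_\bot$ is independent of the rest and has the same law under both priors. If the seed had leak at most $e^{-L_0}$, Lemma B.1 would therefore bound the distance by $ne^{-L}\le1/S$. This is a contradiction, so the seed's leak at $(\lambda,\eta)$ exceeds $e^{-L_0}$.

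*The case $\rho\le(\ln\ln S)^{-51}$.* By (9), for large $S$ the first condition in (8) implies the second. Maximality of $T$ then gives $L_0<L_*^{10/9}$. For Seed A we have shown that $\eta^2\lambda>e^{-2L_0}$. So, for an absolute $c_1>0$ and large $S$,
$$K\ge\frac{c_1Sg^2}{\rho^2}\ge\frac{c_1S}{16\rho^2(\ln L)^{101}}\ge\frac{S}{\rho^2(\ln\ln S)^{102}}.$$

*The remaining case.* For Seed B we have shown that $\lambda>1/(100j)$, so $K\ge S/(40000L_0)$. By maximality of $T$, either $L_0<L_*^{10/9}$ or $200^{-T}<160000\rho$. The second alternative gives
$$(9/10)^T\le200^{-T/51}\le2\rho^{1/51},$$
and hence $L_0\le4(\ln S)^{2\rho^{1/51}}$. Under either alternative, $K\ge c_0S/(\ln S)^{2\rho^{1/51}}$ for an absolute $c_0>0$. ∎
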